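\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{Exchanging Queries: A Direct Proof of the Threshold Structure\\ in Covert Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner watched by an eavesdropper must divide a fixed budget of gradient queries between learning and obfuscation. Jain and Krishnamurthy model this choice as a finite horizon Markov decision process and prove that the optimal policy is a threshold in the number of updates still required. Their proof propagates convexity of the value function through the Bellman recursion. This paper proves the theorem by a single exchange: two learners face the same oracle and trade actions until the gap between their queues returns to its initial value. The trade preserves their total privacy cost and cannot raise their total terminal cost, which is exactly the submodularity inequality behind the theorem. No property of the value function has to be propagated, and the only structural assumption used is convexity of the terminal cost.
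\end{abstract}

\section{Introduction}
\subsection{Main Results}

A learner has $N$ queries with which to complete $M$ stochastic gradient updates. A learning query may yield an update, depending on the state of a Markovian oracle, but it reveals information to an eavesdropper. An obfuscating query yields no update. Updates left undone at the deadline are penalized. The main structural result of \citet[Theorem~2]{jk23} says that the learner should learn precisely when the number of outstanding updates reaches a threshold. Can this be seen without first determining the shape of the value function?

Our approach is to compare two learners whose queues differ by one. Suppose that the one with the shorter queue learns while the other obfuscates. Let them trade actions until the gap between the original queues is again one. If this happens, both are back where they would have been. If it never happens, the trade moves one unit from the longer final queue to the shorter, which cannot increase a convex penalty.

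\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item Theorem~\ref{th:main} is the threshold theorem of \citet{jk23}, together with the submodularity of the state-action cost. Its proof has no auxiliary structural lemma and no computation with the Bellman operator. Convexity is used once, and only for the given terminal cost.
\item The proof allows an arbitrary oracle transition matrix and arbitrary privacy costs. The terminal cost need only be weakly convex.
\item The same exchange shows that the threshold is monotone in the number of remaining queries (Theorem~\ref{th:time}), which \citet{jk23} state in a footnote without proof.
\end{itemize}

\subsection{Motivation and Related Works}

\textbf{Proofs through the value function:}
\citet{jk23} first establish three monotonicity properties of the value function. They then show, by induction and a comparison of the optimal actions at three adjacent states, that it has increasing differences, and deduce submodularity. The same route was taken for packet transmission under a deadline by \citet{nk09}; see also \citet[Section~3.6]{k15}, which includes monotonicity in the remaining time. \citet{koole} develops such inductions systematically. The interval dominance argument of \citet{jk24}, for a model with incentives, also proceeds through monotonicity and convexity of the value function.

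The shortest version of this induction known to us computes the increments of the new value function and recognizes them as a sorted list with one entry inserted. It appears for a different queueing model in \citet[Appendix~A.1]{sleep}, and related recursions occur in \citet{dlr} and \citet[Appendix~E.2]{akk}. It can be adapted to the present model. One must then still formulate convexity of the value function as an auxiliary claim, derive the increment formula and its boundary case, run the induction, and pass from convexity to submodularity. The proof below replaces these steps by one comparison of sample paths.

\medskip
\noindent\textbf{Sample path arguments:}
Coupling and interchange are classical in the control of queues \citep{ntw,lnt}, and switching two paths at their first meeting is familiar from \citet{km}. The closest antecedent known to us is the sample path proof by \citet{zz} that optimal revenue in dynamic pricing is concave in inventory, in which coupled systems imitate one another's policies. We claim no novelty for this technique. Our contribution is to apply it to two learners with prescribed, opposite first actions, so that it yields the threshold theorem directly and the intermediate convexity statement disappears.

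\subsection{Organization}

Section~\ref{sec:mdp} describes the decision process and states the results. Section~\ref{sec:example} illustrates the exchange on one sample path. The complete proofs are in the Appendix.

\medskip
\noindent\textbf{Limitations:}
This paper concerns the finite horizon theorem. The iteration bound for stochastic gradient descent and the infinite horizon constrained problem in \citet{jk23} are separate results and are not treated. In the latter, the running cost depends on the queue only through whether it is empty. Such a cost is not convex, so the exchange does not apply to it.

\section{Covert Optimization as a Markov Decision Process}\label{sec:mdp}

This section writes the Markov decision process (MDP) of \citet{jk23} in terms of its sample paths and then states the structural results.

\subsection{Finite Horizon Markov Decision Process}

A state is a pair $(i,b)$, where $i\in\{1,\dots,W\}$ is the oracle state and $b\in\{0,\dots,M\}$ is the learner state, that is, the number of outstanding updates. The actions are $0=\texttt{obfuscate}$ and $1=\texttt{learn}$. A learner with $b=0$ has finished and takes action $0$.\footnote{\citet{jk23} leave this boundary implicit. Allowing a futile learning query at $b=0$ changes no value when $c(1,\cdot)\ge c(0,\cdot)$, as in their experiments. If it is allowed when $c(1,\cdot)\le c(0,\cdot)$ and $l$ is increasing, then always learning minimizes both costs on every path and is an optimal monotone policy.}

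Suppose that $n\le N$ queries remain, and number them $t=1,\dots,n$. Query $t$ finds the oracle in state $O_{t-1}$. Let $\xi_t\in\{0,1\}$ indicate that the noise level reported with the response is acceptable. Given the past and $O_{t-1}=i$, the variables $\xi_t$ and $O_t$ are independent, with $\xi_t=1$ having probability $g_i$ and $O_t=j$ having probability $P_{ij}$. The \emph{oracle path} $(O_0,\xi_1,O_1,\dots)$ does not depend on the actions.

A policy chooses the action $u_t$ from the oracle path up to $O_{t-1}$, possibly with independent randomization. The learner state and the total cost are
\begin{equation}\label{eq:path}
X_t=X_{t-1}-u_t\xi_t,
\qquad\qquad
\sum_{t=1}^n c(u_t,O_{t-1})+l(X_n),
\end{equation}
where the privacy cost $c$ and the terminal cost $l$ are real valued. We make one assumption:

\medskip
\noindent(\textbf{C}) The terminal cost is integer convex: $l(b+1)-l(b)$ is nondecreasing in $b$.
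\medskip

\noindent This is implied by assumption (M3) of \citet{jk23}. Their assumptions (M1) and (M2) are not needed.

The value function and the state-action cost are defined by $V_0(i,b)=l(b)$ and
\begin{equation}\label{eq:bellman}
\begin{split}
Q_n(i,b,u)&=c(u,i)+\sum_j P_{ij}\big[g_iV_{n-1}(j,b-u)+(1-g_i)V_{n-1}(j,b)\big],\\
V_n(i,b)&=\min_u Q_n(i,b,u).
\end{split}
\end{equation}
We use only their standard meaning:

\medskip
\noindent(\textbf{DP}) $Q_n(i,b,u)$ is the least expected cost from $(i,b)$ among policies whose first action is $u$. It is attained by taking a minimizing action in \eqref{eq:bellman} at every later query.\footnote{For completeness, put $Z_t=\sum_{s\le t}c(u_s,O_{s-1})+V_{n-t}(O_t,X_t)$. Then $\mathbb E Z_1=Q_n(i,b,u)$ and $Z_n$ is the total cost. Moreover $\mathbb E[Z_{t+1}-Z_t]=\mathbb E[Q_{n-t}(O_t,X_t,u_{t+1})-V_{n-t}(O_t,X_t)]\ge0$, with equality for minimizing actions.}

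\subsection{Structural Results}

\begin{theorem}\label{th:main}
\textbf{(Threshold in the learner state)}
Assume (C). For every $1\le n\le N$, every oracle state $i$ and every $1\le b<M$,
\begin{equation}\label{eq:sub}
Q_n(i,b,0)+Q_n(i,b+1,1)\;\le\;Q_n(i,b,1)+Q_n(i,b+1,0).
\end{equation}
Consequently, the optimal policy that resolves ties in favor of obfuscation is deterministic and nondecreasing in the learner state. That is, there are thresholds $\chi_n(i)\in\{1,\dots,M+1\}$ such that
\[
u_n^*(i,b)=
\begin{cases}
0=\texttt{obfuscate}, & b<\chi_n(i),\\
1=\texttt{learn}, & b\ge\chi_n(i).
\end{cases}
\]
\end{theorem}

Inequality \eqref{eq:sub} says that if exactly one of two learners is to learn now, it may as well be the one with more work left. Appendix~\ref{app:main} proves it in this form. It equally gives a threshold policy when ties are resolved in favor of learning.\footnote{Some convention on ties is necessary, even for strictly convex $l$. Take $W=1$, $g_1=1$, $c(u,1)=u$, $l(b)=2b^2$ and $n=3$. Then both actions are optimal at $b=1$ and at $b=2$.}

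The next result is a supplement and is not used in proving Theorem~\ref{th:main}.

\begin{theorem}\label{th:time}
\textbf{(Threshold in the remaining queries)}
Assume (C). Then $\chi_n(i)\le\chi_{n+1}(i)$ for every oracle state $i$ and every $1\le n<N$.
\end{theorem}

\section{The Exchange on a Sample Path}\label{sec:example}

Table~\ref{tab:example} shows two learners, $X$ and $Y$, with illustrative action sequences. The gap $Y_t-X_t$ starts at one and first returns to one at $t=3$, so their first three actions are traded. The resulting learners $X'$ and $Y'$ agree with $X$ and $Y$ from then on. Had the deadline come at $t=2$, the trade would have replaced the final states $(1,3)$ by the more balanced pair $(2,2)$.

\begin{table}[h]
\centering
\begin{tabular}{@{}llcccccc@{}}
\toprule
 & Learner & Actions & $t=0$ & $t=1$ & $t=2$ & $t=3$ & $t=4$\\
\midrule
Before the trade & $X$  & $1,0,0,1$ & 2 & 1 & 1 & 1 & 0\\
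                 & $Y$  & $0,1,1,1$ & 3 & 3 & 3 & 2 & 1\\
\midrule
After the trade  & $X'$ & $0,1,1,1$ & 2 & 2 & 2 & 1 & 0\\
                 & $Y'$ & $1,0,0,1$ & 3 & 2 & 2 & 2 & 1\\
\bottomrule
\end{tabular}
\caption{Learner states on an oracle path with $(\xi_1,\dots,\xi_4)=(1,0,1,1)$.}
\label{tab:example}
\end{table}

\section{Conclusion}

The threshold structure of finite horizon covert optimization follows from three features of the model. The oracle and the privacy cost do not depend on the queue, each query completes at most one update, and the terminal cost favors balanced queues. One exchange of actions turns these features into submodularity. A natural next question is whether a similar exchange can handle privacy costs that depend on the queue, such as those of \citet{jk24}.

\begin{thebibliography}{99}

\bibitem[Anunrojwong et~al.(2026)]{akk}
J.~Anunrojwong, A.~Kumar and R.~Kumar.
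Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

\bibitem[arXiv:2612.48527(2027)]{sleep}
\emph{Sleep Is All You Need}. Preprint, arXiv:2612.48527, 2027.

\bibitem[Derman et~al.(1972)]{dlr}
C.~Derman, G.~J. Lieberman and S.~M. Ross.
A sequential stochastic assignment problem. \emph{Management Science}, 18, 1972.

\bibitem[Jain and Krishnamurthy(2023)]{jk23}
A.~Jain and V.~Krishnamurthy.
Controlling federated learning for covertness. arXiv:2308.08825, 2023.

\bibitem[Jain and Krishnamurthy(2024)]{jk24}
A.~Jain and V.~Krishnamurthy.
Structured reinforcement learning for incentivized stochastic covert optimization. arXiv:2405.07415, 2024.

\bibitem[Karlin and McGregor(1959)]{km}
S.~Karlin and J.~McGregor.
Coincidence probabilities. \emph{Pacific Journal of Mathematics}, 9, 1959.

\bibitem[Koole(2006)]{koole}
G.~Koole.
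Monotonicity in Markov reward and decision chains: Theory and applications. \emph{Foundations and Trends in Stochastic Systems}, 1(1):1--76, 2006.

\bibitem[Krishnamurthy(2015)]{k15}
V.~Krishnamurthy.
Structural results for partially observed Markov decision processes. arXiv:1512.03873, 2015.

\bibitem[Liu et~al.(1995)]{lnt}
Z.~Liu, P.~Nain and D.~Towsley.
Sample path methods in the control of queues. \emph{Queueing Systems}, 21, 1995.

\bibitem[Nain et~al.(1989)]{ntw}
P.~Nain, P.~Tsoucas and J.~Walrand.
Interchange arguments in stochastic scheduling. \emph{Journal of Applied Probability}, 26, 1989.

\bibitem[Ngo and Krishnamurthy(2009)]{nk09}
M.~H. Ngo and V.~Krishnamurthy.
Optimality of threshold policies for transmission scheduling in correlated fading channels. \emph{IEEE Transactions on Communications}, 57, 2009.

\bibitem[Zhao and Zheng(2000)]{zz}
W.~Zhao and Y.-S. Zheng.
Optimal dynamic pricing for perishable assets with nonhomogeneous demand. \emph{Management Science}, 46, 2000.

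\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Run two learners on the same oracle path, started at $i$. Learner $X$ starts at $b$ and first learns, learner $Y$ starts at $b+1$ and first obfuscates, and both then act optimally. Their expected costs add up to the right side of \eqref{eq:sub}.

The gap $Y_t-X_t$ is $1$ or $2$ after the first query and changes by at most one at each query. Let $\tau$ be the first $t\ge1$ at which it equals $1$, or $\tau=n$ if there is none. Exchange the two learners' actions at queries $1,\dots,\tau$, and keep their later actions. By \eqref{eq:path}, the new states are
\[
X'_t=Y_t-1,\qquad Y'_t=X_t+1\qquad(0\le t\le\tau).
\]
Both are positive for $t<\tau$, since $b\ge 1$ and the gap is at least $2$ for $0<t<\tau$. The exchanged actions are therefore allowed. Whether $t\le\tau$ is known before query $t$, so the new learners use no future information.

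The exchange preserves the total privacy cost of each query. If the gap at $\tau$ is $1$, then $(X',Y')=(X,Y)$ from $\tau$ on, and the terminal costs are unchanged. Otherwise $\tau=n$ and $Y_n-X_n\ge2$, so (C) gives
\[
l(X'_n)+l(Y'_n)=l(Y_n-1)+l(X_n+1)\le l(X_n)+l(Y_n).
\]
Thus the new pair costs no more than the old pair on every path. But $X'$ starts at $b$ by obfuscating and $Y'$ starts at $b+1$ by learning, so by (DP) their expected costs add up to at least the left side of \eqref{eq:sub}. This proves \eqref{eq:sub}.

By \eqref{eq:sub}, the difference $Q_n(i,b,1)-Q_n(i,b,0)$ is nonincreasing in $b\ge1$. Take $\chi_n(i)$ to be the first $b$ at which it is negative, or $M+1$ if there is none.
\end{proof}

\subsection{Proof of Theorem~\ref{th:time}}

\begin{proof}
Start two learners at $(i,b)$, with $b\ge1$, on the same oracle path. Learner $X$ has $n+1$ queries and first learns, learner $Y$ has $n$ queries and first obfuscates, and both then act optimally. The gap $Y_t-X_t$ is $0$ or $1$ after the first query and changes by at most one at each query. Let $\tau$ be the first $t\in\{1,\dots,n\}$ at which it is $0$, or $\tau=n$ if there is none. Exchange the actions at queries $1,\dots,\tau$ and keep all later actions. Then $(X'_t,Y'_t)=(Y_t,X_t)$ for $t\le\tau$. As before, the exchanged actions are allowed, use no future information and preserve the total privacy cost.

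If the gap at $\tau$ is $0$, the terminal states are unchanged. Otherwise $X'_n=Y_n>X_n\ge0$, so $X'$ may take the last action of $X$. With $s=X_n-X_{n+1}\in\{0,1\}$, assumption (C) gives
\[
l(X'_{n+1})+l(Y'_n)=l(Y_n-s)+l(X_n)\le l(X_n-s)+l(Y_n)=l(X_{n+1})+l(Y_n).
\]
Taking expectations and using (DP),
\[
Q_{n+1}(i,b,0)+Q_n(i,b,1)\le Q_{n+1}(i,b,1)+Q_n(i,b,0).
\]
Hence, if learning is strictly better with $n+1$ queries left, it is strictly better with $n$ queries left. Therefore $\chi_n(i)\le\chi_{n+1}(i)$.
\end{proof}

\end{document}
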